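\documentclass[10pt]{article}
\usepackage{mathptmx}
\usepackage{a4wide}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Additivity of plain Kolmogorov complexity under an explicit condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that $C(a,b|w)=C(a|w)+C(b|a,w)+O(1)$, where $w$ consists of the numbers $n=C(a,b)$ and $C(b|a,n)$, and that $C(a,b)=C(a,b|w)+K(w|n)+O(1)$. This refines the additivity theorem of Bauwens and Shen. The result extends to tuples of any fixed length, and an implicitly defined condition serves all orders of the components at once. No expression of fixed depth does this: for conditions obtained by total computable operations from $q$ rounds of complexity values, the best worst-case error for two orders of a pair of $N$-bit strings is asymptotic to the $(q+1)$-fold logarithm of $N$.
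\end{abstract}

\vspace{1cm}

Shannon entropy obeys the chain rule $H(\xi,\eta)=H(\xi)+H(\eta|\xi)$ exactly, and in either order of the two random variables. The algorithmic versions of this rule are less simple. Let $C(u|z)$ be the \emph{plain} complexity of $u$ given $z$, that is, the length of a shortest program computing $u$ from $z$, and let $K(u|z)$ be the \emph{prefix-free} version (see~\cite{SUV} for background). For strings of length at most $N$, Kolmogorov and Levin~\cite{Kolm68} obtained
\begin{equation*}
C(a,b)=C(a)+C(b|a)+O(\log N),
\end{equation*}
and a logarithmic error does occur. For prefix-free complexity, Levin and G\'acs~\cite{Gacs} and Chaitin~\cite{Chaitin} reached constant precision:
\begin{equation}\label{eq:K}
K(u,v|z)=K(u|z)+K(v|u,K(u|z),z)+O(1),\qquad K(u,K(u|z)|z)=K(u|z)+O(1).
\end{equation}
An observation of Levin links the two complexities (see~\cite{BS} and~\cite[Lemma~1]{Bauwens}; the proofs allow an arbitrary condition $z$). For all $u,z$ and all integers $i$,
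\begin{equation}\label{eq:Levin}
K(u|z,C(u|z))=C(u|z)+O(1),\qquad |C(u|z)-i|=O\bigl(1+|K(u|z,i)-i|\bigr).
\end{equation}
Bauwens and Shen~\cite{BS} found a formula of constant precision for the plain complexity of a pair:
\begin{equation}\label{eq:BS}
C(a,b)=K(a|n)+C(b|a,n)+O(1),\qquad\text{where } n=C(a,b).
\end{equation}
It measures $a$ by prefix-free complexity, and they asked for a formula with plain complexities only, allowing a condition on the left. Their partial answer~\cite[Proposition~2]{BS} says that additivity holds given a fixed point of the map $(k,l)\mapsto(C(a|l),C(b|a,k))$. It provides neither an expression for this condition nor an exact relation to the unconditional $C(a,b)$.

This note gives a formula that has both features. If $n=C(a,b)$ and $l=C(b|a,n)$, then
\begin{equation*}
C(a,b|n,l)=C(a|n,l)+C(b|a,n,l)+O(1),
\end{equation*}
and both sides equal $C(a,b)-K(l|n)+O(1)$. We prove this for tuples (Theorem~\ref{th:chain}). We then find one condition that works for all orders of the components (Theorem~\ref{th:all}), and determine how many nested complexities are needed to express such a condition (Theorem~\ref{th:rounds}).

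Throughout, $x=(x_1,\dots,x_m)$ is a tuple of strings, $m\ge2$ is fixed, and constants may depend on $m$. For $I\subseteq[m]=\{1,\dots,m\}$ the subtuple with indices in $I$ is $x_I$; the notations $x_{\le i}$ and $x_{<i}$ are similar. Logarithms are binary. In proofs we often omit $O(1)$ terms.

\begin{theorem}\label{th:chain}
Let $n=C(x)$, define successively
\begin{equation*}
l_i=C(x_{i+1},\dots,x_m\,|\,x_{\le i},n,l_{i+1},\dots,l_{m-1})\qquad(i=m-1,\dots,1),
\end{equation*}
and let $w=(n,l_1,\dots,l_{m-1})$. Then
\begin{equation*}
C(x|w)=\sum_{i=1}^m C(x_i|x_{<i},w)+O(1)\qquad\text{and}\qquad C(x)=C(x|w)+K(w|n)+O(1).
\end{equation*}
\end{theorem}

\begin{proof}
Call $u$ \emph{simple given} $z$ if $K(u|z)=O(1)$. Two objects are \emph{equivalent} if each is simple given the other. We need a known fact, a special case of the triangle inequality in~\cite{GTV}:
\begin{equation}\label{eq:simple}
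\text{if $v$ is simple given $(u,K(u|z),z)$, then so is $K(v|z)$.}
\end{equation}
To check it, suppress $z$ and put $k=K(v)$. By~\eqref{eq:K},
\begin{equation*}
K(u)+K(k|u,K(u))=K(u,k)\le K(v,k)+K(u|v,k)=K(u,v)=K(u).
\end{equation*}

Put $l_m=0$ and $l_0=C(x|w)$. For $0\le i\le m$ let
\begin{equation*}
y_i=(x_{\le i},l_{i+1},\dots,l_{m-1}),\qquad k_i=K(y_i|n),
\end{equation*}
so that $y_m=x$ and $l_i=C(x|y_i,n)$. We show by downward induction on $i$ that $l_i=n-k_i$, and that $(y_i,l_i)$ is simple given $(y_j,l_j,n)$ for every $j\ge i$.

For $i=m$ this is the equality $K(x|n)=n$ from~\eqref{eq:Levin}. Let $i<m$. The tuple $y_i$ is computable from $(y_{i+1},l_{i+1},n)$, and this triple is equivalent to $(y_{i+1},k_{i+1},n)$. By~\eqref{eq:simple}, the pair $(y_i,k_i)$ is simple given this triple, and hence also given $(x,n)$. Therefore
\begin{equation*}
n=K(y_i,x|n)=k_i+K(x|y_i,k_i,n).
\end{equation*}
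In other words, $K(x|y_i,n,n-k_i)=n-k_i$. Now~\eqref{eq:Levin} gives $l_i=C(x|y_i,n)=n-k_i$, which completes the induction step.

Let $0\le i<j\le m$. Since $y_i$ is simple given $(y_j,k_j,n)$, we have $K(y_i,y_j|n)=k_j$. Thus $K(y_j|y_i,k_i,n)=k_j-k_i=l_i-l_j$. By the claim just proved, the condition here is equivalent to $(x_{\le i},w,l_0)$, so
\begin{equation*}
K(x_{\le j}|x_{\le i},w,l_0)=l_i-l_j.
\end{equation*}
In this condition $l_0$ can be replaced by $l_i-l_j$. For $i=0$ the reason is that $w$ determines $l_j$. For $i\ge1$ both numbers are simple given $(x_{\le i},w)$. Another application of~\eqref{eq:Levin} yields
\begin{equation}\label{eq:levels}
C(x_{\le j}|x_{\le i},w)=l_i-l_j\qquad(0\le i<j\le m).
\end{equation}
The sum in the theorem therefore telescopes to $l_0=C(x|w)$. Finally, $l_0=n-k_0=C(x)-K(w|n)$.
\end{proof}

Let us look at the case of a pair $(a,b)$, where $w=(n,l)$ and $l=C(b|a,n)$. Put $j=K(l|n)$.

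\begin{itemize}
\item The proof gives $C(b|a,w)=C(b|a,n)$ and $K(a|n)=j+C(a|w)$. So we recover~\eqref{eq:BS}, with its prefix-free term split into a plain complexity of $a$ and the complexity of a single number.

\item Some loss $C(a,b)-C(a,b|w)$ is unavoidable. Indeed, $C(a,b)$ can exceed $C(a)+C(b|a)$ by a logarithmic amount, and a condition can only decrease the latter sum.

\item Among the conditions $z$ that contain $n$ and give additivity, ours has the least loss up to $O(\log(2+j))$. A shortest program for $a$ given $w$ has length $n-j-l$, so together with $n$ and $j$ it reveals $l$. Hence $C(a|n)\le C(a|w)+O(\log(2+j))$, and
\begin{equation*}
C(a,b|z)=C(a|z)+C(b|a,z)\le C(a|n)+l\le C(a,b|w)+O(\log(2+j)).
\end{equation*}
\end{itemize}

If a short auxiliary string is allowed in the condition, then prefix-free complexity also disappears from the formula for the unconditional $C(x)$.

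\begin{proposition}
For every $x$, with $n=C(x)$, there is a string $p$ of length $(m-1)\log(n+1)+O(1)$ such that $C(p|n)=|p|+O(1)$ and
\begin{equation*}
C(x)=C(p|n)+\sum_{i=1}^m C(x_i|x_{<i},n,p)+O(1).
\end{equation*}
\end{proposition}

\begin{proof}
Let $p_0$ be a shortest prefix-free program for $w$ given $n$. Its length is $n-l_0$. Since all $l_i\le n+O(1)$, this length is at most $L=(m-1)\lceil\log(n+1)\rceil+c$ for a suitable constant $c$. For $i\ge1$ let $p_i$ be a shortest plain program for $x_i$ given $(x_{<i},w)$; its length is $l_{i-1}-l_i$. The string $p_0p_1\dots p_m$ has length $n+O(1)$, which exceeds $L$ for all but finitely many $x$. Let $p$ be its first $L$ bits, and let $r_i$ be the number of bits of $p_i$ outside $p$.

From $n$ and $p$ we find $p_0$ and $w$, so all the numbers $|p_i|$ and $r_i$ are simple given $(n,p)$. Consequently $K(x_i|x_{<i},n,p)\le r_i$. Also $K(p|n)\le L$. The right sides of these inequalities add up to $n$, and the left sides add up to at least $K(x|n)=n$. So all of them are equalities. Each right side is simple given the corresponding condition, and~\eqref{eq:Levin} lets us replace $K$ by $C$.
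\end{proof}

The condition in Theorem~\ref{th:chain} depends on the order of the components, so it does not give symmetry of information. The next theorem removes this dependence and keeps the exact formula for $C(x)$.

\begin{theorem}\label{th:all}
There is an algorithm that, given $x$ and $n=C(x)$, finds an integer vector $v=(v_I)_{I\subseteq[m]}$ such that the condition $w=(n,v)$ has the following properties, all with $O(1)$-precision.
\begin{enumerate}
\item[\textup{(a)}] $v_{[m]}=0$, and $C(x_J|x_I,w)=K(x_J|x_I,w)=v_I-v_{I\cup J}$ for all $I,J\subseteq[m]$. In particular, the first formula of Theorem~\ref{th:chain} holds for every order of the components.
\item[\textup{(b)}] $C(x)=C(x|w)+K(w|n)$.
\item[\textup{(c)}] There are random variables $\xi_1,\dots,\xi_m$ with finite ranges such that $C(x_J|x_I,w)=H(\xi_J|\xi_I)$ for all $I,J$.
\end{enumerate}
\end{theorem}

\begin{proof}
We divide the set $E$ of all $m$-tuples of plain complexity at most $n$ into nearly uniform parts. For a set known in advance, partitions of this kind were constructed by Alon, Newman, Shen, Tardos and Vereshchagin~\cite{ANSTV}. Our set can only be enumerated, so each tuple has to receive its part on arrival. The passage from a uniform set to entropies follows Hammer, Romashchenko, Shen and Vereshchagin~\cite{HRSV}.

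Enumerate $E$ without repetitions; note that $|E|<2^{n+1}$. Each tuple gets a \emph{colour}, which is an integer vector $u=(u_I)_{I\subseteq[m]}$. We use the maximum norm for such vectors. An \emph{$I$-class} consists of all tuples $y\in E$ with a given colour and a given projection $y_I$. The \emph{$I$-rank} of a tuple is its position, counted from $1$, in its $I$-class.

When $y$ arrives, let $\rho_I(u)$ be the $I$-rank it would get if it were given colour $u$. This number is $1$ for all but finitely many $u$. For real vectors $z$ define
\begin{equation*}
\Phi_I(z)=\max_u\bigl(\lfloor\log\rho_I(u)\rfloor-\|u-z\|/2\bigr).
\end{equation*}
The map $\Phi=(\Phi_I)_I$ is a contraction with ratio $1/2$, so it has a fixed point. Rounding this point gives an integer vector $u$ with $\|\Phi(u)-u\|\le1$. This inequality is decidable, and we give $y$ the first colour that satisfies it. Since then $\lfloor\log\rho_I(u)\rfloor\le\Phi_I(u)\le u_I+1$,
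\begin{equation}\label{eq:class}
\text{every $I$-class of colour $u$ has fewer than $2^{u_I+2}$ elements.}
\end{equation}

Let $d\ge2$. Call a tuple of colour $u$ \emph{$d$-early} if its $I$-rank is at most $2^{u_I-d}$ for some $I$. We claim that there are $O(2^{n-d})$ such tuples. Fix $I$, and let $B(u,t)$ be the final size of the $I$-class with colour $u$ and projection $t$. Suppose that this class contains a tuple of $I$-rank at most $2^{u_I-d}$; then $u_I\ge2$. Let $u'$ attain the maximum in $\Phi_I(u)$ at the moment when that tuple arrives. At that moment
\begin{equation*}
\log\rho_I(u')\ge u_I-1+\|u'-u\|/2\ge1,
\end{equation*}
so $B(u',t)\ge\rho_I(u')-1\ge2^{u_I-2+\|u'-u\|/2}$. Thus the number of tuples in our class with $I$-rank at most $2^{u_I-d}$ is bounded by
\begin{equation*}
2^{2-d}\sum_{u'}2^{-\|u'-u\|/2}B(u',t).
\end{equation*}
Now sum over $u$, $t$ and $I$. The series $\sum_u2^{-\|u\|/2}$ converges and $\sum_{u',t}B(u',t)=|E|$, so the claim follows.

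The $d$-early tuples can be enumerated given $n$ and $d$. If $x$ is one of them, then $n=K(x|n)\le n-d+O(\log d)$. Hence we can fix a constant $d$, independent of $x$, such that $x$ is not $d$-early. Let $v$ be the colour of $x$; it is computable from $x$ and $n$. Let $S$ be the set of tuples of colour $v$ that are not $d$-early. This set contains $x$ and can be enumerated given $w$.

Let $I\subseteq J$. The $J$-class of an element of $S$ has more than $2^{v_J-d}$ elements and lies inside its $I$-class. By~\eqref{eq:class},
\begin{equation}\label{eq:sections}
\text{the elements of $S$ with a given $I$-projection have at most $2^{v_I-v_J+d+2}$ different $J$-projections.}
\end{equation}
Describing $x_J$ by an index of known length, we get $K(x_J|x_I,w)\le v_I-v_J$. The $[m]$-class of $x$ is a singleton, so $-2<v_{[m]}<d$. Next, give each colour the weight $2^{-n-1}$ times the number of tuples of that colour. This is a lower semicomputable semimeasure given $n$, and more than $2^{v_\varnothing-d}$ tuples have colour $v$. By the coding theorem, $K(w|n)\le n-v_\varnothing$. Altogether,
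\begin{align*}
n=K(x|n)&\le K(w|n)+K(x_I|w)+K(x_J|x_I,w)+K(x|x_J,w)\\
&\le(n-v_\varnothing)+(v_\varnothing-v_I)+(v_I-v_J)+v_J=n.
\end{align*}
Therefore each of the four bounds is an equality. As $v_I-v_J$ is computable from $w$, formula~\eqref{eq:Levin} gives $C(x_J|x_I,w)=v_I-v_J$ too. For arbitrary $I,J$, replace $J$ by $I\cup J$. This proves (a) and (b).

For (c), let $\xi$ be uniformly distributed in $S$. By~\eqref{eq:sections}, $H(\xi_J|\xi_I)\le v_I-v_J$ for $I\subseteq J$. On the other hand,
\begin{equation*}
H(\xi_I)+H(\xi_J|\xi_I)+H(\xi|\xi_J)=\log|S|\ge C(x|w)=v_\varnothing,
\end{equation*}
so these bounds are equalities as well.
\end{proof}

Three consequences are worth stating.

\begin{itemize}
\item For a pair, information becomes symmetric: $C(b|w)-C(b|a,w)=C(a|w)-C(a|b,w)+O(1)$.

\item Every linear inequality for entropies holds with $O(1)$-precision for the plain complexities $C(x_I|w)$, and the same $w$ serves all inequalities. Without the condition they hold with logarithmic precision~\cite{HRSV}.

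\item The vector $v$ can be described by plain complexities alone. Put $F(u)=(C(x|x_I,n,u))_I$. By (a), $F(v)=v+O(1)$. Passing between $u$ and $v$ requires only a description of their difference, so
\begin{equation}\label{eq:contract}
\|F(u)-v\|\le c\log(2+\|u-v\|)
\end{equation}
for a constant $c$. Thus $v$ is the fixed point of $F$, unique up to $O(1)$; this is the uniqueness argument of~\cite[Proposition~2]{BS}.
\end{itemize}

\medskip

Could this implicit condition be replaced by a finite expression, as in Theorem~\ref{th:chain}? To make the question precise, define a \emph{scheme} to be a procedure that produces a condition without looking at $x$ directly. It is told the maximal length of the components and works in rounds. In each round it asks for a bounded number of values of the form
\begin{equation*}
C(x_J,t\,|\,x_I,t')\qquad\text{or}\qquad K(x_J,t\,|\,x_I,t'),
\end{equation*}
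where $I,J\subseteq[m]$ and $t,t'$ are strings. A total computable function of the length and of the previous answers gives either the next questions or the output $z$. Every expression made of such complexities, nested to depth $q$, and of total computable operations on their values is a scheme with $q$ rounds.

For a nonempty family $\mathcal F$ of subsets of $[m]$, the \emph{defect} of the output $z$ is
\begin{equation*}
\max_{I\in\mathcal F}\bigl|C(x|z)-C(x_I|z)-C(x|x_I,z)\bigr|.
\end{equation*}
For example, $m=2$ and $\mathcal F=\{\{1\},\{2\}\}$ express additivity for both orders of a pair. We write $\log^{(q)}$ for the $q$-fold logarithm, and $\log^*N$ for the least $q$ with $\log^{(q)}N<2$.

\begin{theorem}\label{th:rounds}
If $\mathcal F$ is a chain under inclusion, some scheme with $m$ rounds has defect $O(1)$. If $\mathcal F$ is not a chain, the following holds in the worst case over tuples with components of length at most $N$, as $N\to\infty$.
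\begin{enumerate}
\item[\textup{(a)}] For each fixed $q\ge0$, some scheme with $q$ rounds has defect at most $\log^{(q+1)}N+O(\log^{(q+2)}N)$, and every scheme with $q$ rounds has defect at least $\log^{(q+1)}N-O(\log^{(q+2)}N)$.
\item[\textup{(b)}] Some scheme with $\log^*N$ rounds has defect $O(1)$, and every scheme with defect $O(1)$ needs at least $(1-o(1))\log^*N$ rounds.
\end{enumerate}
The schemes in the upper bounds ask only for plain complexities. The constants in the lower bounds depend on the scheme.
\end{theorem}

\begin{proof}[Proof of the upper bounds]
A chain consists of initial segments for some order of the components, so the first statement follows from~\eqref{eq:levels}.

For a general family, we may take $N$ to be the maximal length of the components. Let $v$ be the vector from Theorem~\ref{th:all}. In the first round ask for $n=C(x)$ and $v^1=(C(x|x_I))_I$. Since $K(n,v)=O(\log N)$, we have $\|v^1-v\|=O(\log N)$. In round $i+1$ ask for $v^{i+1}=F(v^i)$. Induction using~\eqref{eq:contract} gives
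\begin{equation*}
\|v^i-v\|\le c'\log^{(i)}N\qquad(1\le i\le\log^*N)
\end{equation*}
for a large constant $c'$, because $c\log(2+c'L)\le c'\log L$ for all $L\ge2$. After $\log^*N$ rounds we know $(n,v)$ up to $O(1)$, which proves the upper bound in (b).

For (a), output $z=(n,v^q)$, or the empty string if $q=0$. Fix $I$. Each of the numbers $C(x_I|z)$, $K(x_I|z)$ and $C(x|z)$ is within $O(\log^{(q)}N)$ of a number computable from $z$; here $\log^{(0)}N=N$. Their prefix-free complexities given $z$ are therefore at most
\begin{equation*}
\kappa=\log^{(q+1)}N+O(\log^{(q+2)}N).
\end{equation*}
We now suppress $z$. In one direction, concatenation of programs gives
\begin{equation*}
C(x)\le K(x_I)+C(x|x_I)\le C(x_I)+C(x|x_I)+\kappa.
\end{equation*}
In the other direction we argue as in the proof of Solovay's relations in~\cite{Bauwens}. Let $k=K(x_I)$ and $j=K(k)\le\kappa$. By~\eqref{eq:K}, $K(x_I|k,j)=k-j$, so $C(x_I|j)=k-j$ by~\eqref{eq:Levin}. Hence $C(x_I)\le k-j+O(\log\kappa)$. Also $C(x|x_I)\le j+K(x|x_I,k)$. Adding these bounds, we get
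\begin{equation*}
C(x_I)+C(x|x_I)\le K(x)+O(\log\kappa)\le C(x)+\kappa+O(\log\kappa).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of the lower bounds]
Choose incomparable $I,J\in\mathcal F$. Put a string $a$ at a position in $I\setminus J$ and a string $b$ at a position in $J\setminus I$, and leave the other components empty. Every subtuple then amounts to the empty tuple, $a$, $b$ or $(a,b)$. So it suffices to treat the two orders of a pair.

Fix a scheme. Let $\lambda$ be a sufficiently large integer and $0\le q\le\lambda^{1/3}$. Put $R=q+1$ and $\varepsilon=R\log\lambda=o(\lambda)$. We construct $a,b$ of a common length $N(q,\lambda)$ with
\begin{equation}\label{eq:length}
\lambda\le\log^{(q+1)}N(q,\lambda)\le\lambda+4
\end{equation}
such that, if the scheme stops within $q$ rounds, its defect is at least $\lambda-O(\varepsilon)$. The constants below do not depend on $q$ or $\lambda$.

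The pair encodes numbers $u_1,\dots,u_R$. As in pointer chasing~\cite{NW}, each round can reveal only one more of them, while a condition with small defect must carry information about the last one.

\smallskip\noindent\emph{The pair.}
Let $L_R=\lambda$ and $L_i=2^{L_{i+1}+1}$ for $i=R-1,\dots,0$. Note that $L_i+\dots+L_R\le2L_i$. A \emph{seed} is a string $s=u_1\dots u_Rr$ with $|u_i|=L_i$ and $|r|=3L_0$; let $M$ be its length. We also read the blocks $u_i$ as binary numbers, so $0\le u_i<L_{i-1}/2$.

Both $a$ and $b$ are copies of $s$ in which some bits are hidden by stars. The string $a$ \emph{owns} the blocks $u_i$ with odd $i$, and $b$ owns those with even $i$.
\begin{itemize}
\item Each string shows its own blocks completely.
\item In a block $u_i$ that it does not own, it hides the $u_{i+1}$ most significant bits if $i<R$, and all bits if $i=R$.
\item Of $r$, the string $a$ shows a prefix and $b$ shows a suffix. Their lengths are chosen so that $a$ shows $2L_0+u_1$ bits in total, and $b$ shows $2L_0$ bits in total.
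\end{itemize}
The blocks $u_i$ have at most $2L_1\le L_0/2$ bits together. So the prefix and the suffix have lengths between $3L_0/2$ and $5L_0/2$, and they cover $r$. Thus $(a,b)$ determines $s$. Using two bits per symbol, we get $N(q,\lambda)=2M\in[6L_0,8L_0]$. By induction $L_i\le\log^{(i)}N(q,\lambda)\le L_i+4$ for $1\le i\le R$, which gives~\eqref{eq:length}.

Regard functions of a uniformly distributed seed as random variables. For two variables $X,Y$ define the variable
\begin{equation*}
h(X|Y)(s)=-\log\Pr[X=X(s)\mid Y=Y(s)],
\end{equation*}
and write $h(X)$ if $Y$ is constant. Then $h(X,Y)=h(Y)+h(X|Y)$. The positions of the stars in $a$ depend only on the blocks that $a$ owns. Hence, given $a$, all ways to fill its stars are equally likely. The same holds for $b$. In particular,
\begin{equation}\label{eq:h}
h(a)=2L_0+u_1,\qquad h(b)=2L_0,\qquad h(a,b)=M.
\end{equation}
Fix a seed $s^*$ with $K(s^*)\ge M$. The required pair is the value of $(a,b)$ at $s^*$. In formulas that involve $C$ or $K$, all variables are evaluated at $s^*$.

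\smallskip\noindent\emph{Complexities in terms of probabilities.}
For variables $X,Y$ put
\begin{equation*}
V=\lceil h(X|Y)\rceil,\qquad g(X|Y)=V-\lceil h(V|Y)\rceil.
\end{equation*}
We claim that if the tables of $X$ and $Y$ have prefix-free complexity at most $e$, where $e\ge1$, then
\begin{equation}\label{eq:model}
K(X|Y)=h(X|Y)+O(e),\qquad C(X|Y)=g(X|Y)+O(e).
\end{equation}
The coding theorem gives $K(X|Y)\le h(X|Y)+O(e)$, and similar bounds for $K(Y)$ and $K(s|X,Y)$. These three complexities add up to at least $K(s^*)\ge M$, and the three values of $h$ add up to $M$. This proves the first equality.

For the second, write $G=g(X|Y)$. The variable $V$ is a function of $(X,Y)$, and $G$ is a function of $(V,Y)$. So $d=\lceil h(V|Y)\rceil-\lceil h(G|Y)\rceil$ is nonnegative. Since $V=G+\lceil h(G|Y)\rceil+d$, we can compute $V$ from $G$, $Y$, $d$ and the tables. Thus
\begin{equation*}
K(V|Y)\le K(G|Y)+O(e+\log(2+d)).
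\end{equation*}
By the first equality, $d\le O(e+\log(2+d))$, so $d=O(e)$ at $s^*$. Consequently
\begin{equation*}
K(X|Y,G)=h(X|Y)-h(G|Y)+O(e)=G+O(e),
\end{equation*}
and~\eqref{eq:Levin} gives $C(X|Y)=G+O(e)$.

\smallskip\noindent\emph{One round reveals at most one block.}
Say that a variable has \emph{level} $i$ if it is a function of $U=(u_1,\dots,u_i)$. Let $0\le i<R$, let $T,T'$ have level $i$, and let each of $P,Q$ be the empty tuple, $a$, $b$ or $(a,b)$. We claim that $h(P,T|Q,T')$ and $g(P,T|Q,T')$ have level $i+1$.

Let $\mu_Q$ consist of the number $h(Q)$ and the conditional distribution of $U$ given the value of $Q$. It is a function of $Q$. It also has level $i+1$, by~\eqref{eq:h} and because the first $i$ blocks of $a$ and $b$ depend only on $u_1,\dots,u_{i+1}$. Now $h(Q,T')=h(Q)+h(T'|Q)$ is a function of $(\mu_Q,U)$, so it has level $i+1$. The same argument applies to $h(P,Q,T,T')$. Taking the difference proves the claim for $h$.

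For $g$, let $V=\lceil h(P,T|Q,T')\rceil$; we have to consider $h(V|Q,T')$. If $Q$ is empty, this is a function of $(V,T')$ and so has level $i+1$. Otherwise $(P,Q)$ amounts to $Q$ or to $(a,b)$, and $h(P,Q,T,T')$ equals $h(Q,T,T')$ or $M$. In both cases $V$ is a function of $(\mu_Q,U)$. Once the value of $Q$ is given, $\mu_Q$ is fixed and specifies the distribution of $U$. So $h(V|Q,T')$ is a function of $(\mu_Q,U)$ as well, and the claim is proved.

Suppose that the scheme stops on our pair within $q$ rounds. By induction on $i$, we represent each answer in round $i$ as the value at $s^*$ of a variable of level $i$. Apply the total function of the scheme, for every seed, to the variables that represent the earlier answers. For each question of the actual round $i$, this turns its strings $t,t'$ into variables $T,T'$ of level $i-1$. (Use empty strings for seeds at which there is no question with that number.) Take $P,Q$ from the actual question. According to its type, represent the answer by
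\begin{equation*}
\lceil h(P,T|Q,T')\rceil+\gamma\qquad\text{or}\qquad g(P,T|Q,T')+\gamma,
\end{equation*}
where the integer constant $\gamma$ is chosen to make the value at $s^*$ correct. By the claim, this variable has level $i$.

The tables of $T,T'$ are computable from $q$, $\lambda$, the number of the question, and the following data for each of the $O(q)$ earlier questions: its type, its $P$ and $Q$, and its correction $\gamma$. As long as the earlier corrections satisfy $|\gamma|\le\lambda$, these tables have complexity $O(\varepsilon)$. Then~\eqref{eq:model} shows that the new correction is $O(\varepsilon)$, which is again at most $\lambda$ for large $\lambda$. So this bound holds in all rounds, with the same constants. We conclude that the output is the value at $s^*$ of a variable $W$ that has level $q$ and a table of complexity $O(\varepsilon)$.

\smallskip\noindent\emph{A small defect reveals the last block.}
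Let $\delta$ be the defect. We may assume $\delta\le\lambda$. The variable $h(a,b|W)=M-h(W)$ is a function of $W$, and $h(b|a,W)=M-h(a,W)$ is a function of $(a,W)$. For these two terms $g=\lceil h\rceil$. With $V=\lceil h(a|W)\rceil$, formula~\eqref{eq:model} therefore gives
\begin{align*}
C(a,b|W)-C(b|a,W)-C(a|W)&=h(a|W)-g(a|W)+O(\varepsilon)\\
&=K(V|W)+O(\varepsilon).
\end{align*}
So $K(V|W)\le\delta+O(\varepsilon)$, and the same holds with $b$ in place of $a$. By~\eqref{eq:h},
\begin{equation*}
h(a|W)=2L_0+u_1+h(W|a)-h(W),\qquad h(b|W)=2L_0+h(W|b)-h(W).
\end{equation*}
For odd $i$ put $Z_i=a$ and $S_i=u_1+\lceil h(W|a)\rceil$. For even $i$ put $Z_i=b$ and $S_i=\lceil h(W|b)\rceil$. Since $h(W)$ is computable from $W$ and its table, we obtain
\begin{equation}\label{eq:S}
K(S_i|W)\le\delta+O(\varepsilon)\qquad\text{for all }i.
\end{equation}

Let $\sigma_i=u_i+u_{i-2}+\cdots$, where the sum is over positive indices, and set $L_{R+1}=\lambda$. We prove by induction on $i=1,\dots,R$ that at $s^*$:
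\begin{enumerate}
\item[(A)] $|S_i-\sigma_i|\le2L_{i+1}$;
\item[(B)] if $i<R$, one fixed algorithm computes $u_i,u_{i-2},\dots$ from $Z_{i+1}$, $S_i$ and $i,q,\lambda$.
\end{enumerate}
Let $U_i=(u_{i-1},u_{i-3},\dots)$. Among the first $i$ blocks, these are the ones that $Z_i$ does not own. The number of bits it hides in them is $h(U_i|Z_i)$, which equals $\sigma_i$ for even $i$ and $\sigma_i-u_1$ for odd $i$. In both cases
\begin{equation*}
S_i-\sigma_i=\lceil h(W|Z_i)\rceil-h(U_i|Z_i).
\end{equation*}
Since $W$ has level $q$,
\begin{equation*}
\lceil h(W|Z_i)\rceil\le h(u_1,\dots,u_q|Z_i)\le h(U_i|Z_i)+\sum_{i<j\le q}L_j\le h(U_i|Z_i)+2L_{i+1}.
\end{equation*}
The opposite bound is trivial for $i=1$. For $i>1$, statement (B) for $i-1$ recovers $U_i$ from $Z_i$ and $S_{i-1}$. So \eqref{eq:model} and~\eqref{eq:S} give
\begin{equation*}
h(U_i|Z_i)\le K(W|Z_i)+K(S_{i-1}|W)+O(\varepsilon)\le h(W|Z_i)+\delta+O(\varepsilon).
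\end{equation*}
For large $\lambda$ we have $\delta+O(\varepsilon)\le2\lambda\le2L_{i+1}$, and (A) follows.

For (B), the algorithm first finds $u_{i-2},u_{i-4},\dots$ recursively, using $Z_{i-1}=Z_{i+1}$ and $S_{i-2}=S_i$. By (A), the number $S_i-\sigma_{i-2}$ is within $2L_{i+1}$ of $u_i$. The string $Z_{i+1}$ shows at least $L_i/2$ least significant bits of $u_i$. Since $2^{L_i/2}>4L_{i+1}$, these data determine $u_i$. The recovery is exact, so errors do not accumulate during the induction.

Finally, take $i=R$. From $Z_{R+1}$ and $S_R$ we find $\sigma_{R-2}$ by (B), and then $u_R$ up to an error of $2\lambda$ by (A). This error takes $O(\log\lambda)$ bits to specify. Hence
\begin{equation*}
K(u_R|Z_{R+1},W)\le\delta+O(\varepsilon).
\end{equation*}
But neither $Z_{R+1}$ nor $W$ depends on the block $u_R$, so $h(u_R|Z_{R+1},W)=\lambda$. By~\eqref{eq:model}, $\delta\ge\lambda-O(\varepsilon)$, as required.

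\smallskip\noindent\emph{The parameters.}
For (a), fix $q$ and take $\lambda=\lfloor\log^{(q+1)}N\rfloor-4$. Then $N(q,\lambda)\le N$ by~\eqref{eq:length}, and $\varepsilon=O(\log^{(q+2)}N)$. For (b), take $\lambda=q^3$. For large $q$, a scheme with bounded defect cannot stop within $q$ rounds on our pair. By~\eqref{eq:length}, $\log^*N(q,q^3)=q+o(q)$. So the largest $q$ with $N(q,q^3)\le N$ is $(1-o(1))\log^*N$.
\end{proof}

\begin{remark}
The lower bounds concern expressions built from complexity values, and they fail for procedures that may also read $x$. By Theorem~\ref{th:all}, such a procedure needs only the value $C(x)$. Note also that our conditions contain $C(x)$, as does the condition in~\eqref{eq:BS}. We leave open whether $C(a,b)$ can be expressed, with $O(1)$-precision and bounded depth, through complexities in which $a$ and $b$ never stand together to the left of the bar.
\end{remark}

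\end{document}
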